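# The Price of Normalized Flatness: A Tight Node-Count Term for Residual Networks in PAC-Bayesian Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized sharpness measures flatness after choosing a noise scale for every row and column of every weight matrix. Its PAC-Bayesian bound pays for this choice with an additive term of order $hd\ln R$, where $h$ is the width, $d$ the depth, and $R$ the range of the logarithmic scales. We determine how far this term can be reduced for residual networks with a ReLU after each addition and input dimension $h$. For large $h$, $40\le d\le h$, and $R\ge\ln^2h$, the smallest term valid for all distributions and weights has order $hd\min\{\ln R,\ d\ln h\}$. The lower bound holds for the posterior that normalized sharpness itself selects, with unused units given the least noise, at a global minimum of the training loss. The example stores labels in the orders of magnitude of the noise, where the KL divergence does not count them. The second branch of the minimum is attained by a new bound that is exactly invariant to node-wise rescaling.

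## 1. Introduction

A network whose training loss survives perturbations of its weights is often expected to generalize. PAC-Bayesian analysis makes this expectation precise (Langford & Caruana, 2002; Dziugaite & Roy, 2017). However, the usual measures of flatness change under rescalings that preserve the network's function (Dinh et al., 2017).

Tsuzuku, Sato, and Sugiyama (2020), hereafter TSS, addressed the problem by fitting the prior and posterior variances to the trained network. They observed that one scale per row and column suffices. Optimizing these scales gives *normalized sharpness*, and a union bound over them gives an additive term that counts nodes rather than parameters. Up to constants, it is $hd\ln R$.

There are reasons to suspect that this term is an artifact. The scales are determined by the weights and the Hessian, so a union bound over all scales looks wasteful. They specify only the size of the noise. Moreover, the range $R$ is out of place in a scale-invariant theory.

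This paper makes two contributions, for the residual networks of Sec. 3 with large $h$, $40\le d\le h$, and $R\ge\ln^2h$.

- We construct networks whose selected posteriors memorize on the order of
$$hd\min\{\ln R,\ d\ln h\}\tag{1}$$
labels while the sharpness term is negligible.
- We prove a bound with additive term $O(hd^2\ln h)$ and no restriction on the scales. Together with the bound of TSS, it shows that (1) is the exact order of the best additive term.

We first review normalized sharpness (Sec. 3) and give two upper bounds (Sec. 4). One of them shows that networks without skip connections admit a much smaller term at moderate $R$, so the architecture matters. We then explain how noise scales can store labels (Sec. 5), state the lower bound (Sec. 6), and compare it with existing bounds (Sec. 7). Proofs are in Appendix C.

**Remark:** Our results concern stochastic networks and bounds that hold uniformly over weights, as those of TSS do. We do not claim that gradient descent finds our examples.

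## 2. Related work

Choosing a prior variance after training and paying by a union bound goes back at least to Langford & Caruana (2002). Pitas (2020) evaluated optimal data-dependent prior covariances, noting that they do not give valid PAC-Bayesian bounds. Rouchouse et al. (2025) obtained rescaling-invariant bounds by lifting the weights or by optimizing the KL divergence over rescalings. Their optimization preserves the distribution of the network function. The scales of TSS also change that distribution, and we measure the cost of this additional freedom.

Livni & Moran (2020) showed that PAC-Bayesian arguments cannot certify some learnable classes. Wen et al. (2023) constructed flattest minimizers that do not generalize. Neither result quantifies the cost of node-wise normalization, and we know of no earlier lower bound for it. Ours concerns the actual generalization gap, so it applies to every proof technique.

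Our construction borrows bit extraction from Bartlett et al. (1998), and the extraction of many bits per layer from Bartlett et al. (2019). Those constructions store data in the low-order digits of weights. Noise destroys such digits and is known to limit capacity in other models (Maass & Orponen, 1998; Fathollah Pour & Ashtiani, 2022). We instead extract the digits of the *exponent* of a noise variance, using a decoder that is itself noisy. As in Lin & Jegelka (2018), each residual block uses one hidden unit.

For the upper bounds, we combine the sign-pattern counting of Bartlett et al. (1998; 2019) with a supremum placed inside the PAC-Bayesian exponential moment, a device also used by Dupuis et al. (2024). Permutation symmetry was discussed for PAC-Bayes by Dziugaite & Roy (2017), and sorting units to remove it appears in Pourzanjani et al. (2017).

## 3. Normalized sharpness from PAC-Bayesian perspective

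This section fixes the setting. Appendix A lists the notation.

### 3.1. Networks and losses

A *residual network* has $d=2L$ weight matrices in $\mathbb R^{h\times h}$ and computes $f_\theta(x)=z_L$, where
$$z_0=x,\qquad z_l=\mathrm{ReLU}\big(z_{l-1}+W^{(2l)}\,\mathrm{ReLU}(W^{(2l-1)}z_{l-1})\big).\tag{2}$$
This is the block of He et al. (2016), fully connected and without biases or normalization. A *plain network* computes $W^{(d)}\mathrm{ReLU}(\cdots\mathrm{ReLU}(W^{(1)}x))$. We assume $h\ge2$.

An example consists of $x,y\in\mathbb R^h$ and a continuous function $\psi:\mathbb R\to[0,1]$ whose sublevel sets are intervals. Its loss is $\psi(\langle y,f_\theta(x)\rangle)$. This covers binary margin losses and truncated squared losses. We write $\mathcal L_{\mathcal D}$ for the expected loss and $\mathcal L_{\mathcal S}$ for the average over $m$ i.i.d. examples. For a distribution $\mathbb Q$ over weights, we also average over $\theta\sim\mathbb Q$.

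### 3.2. Node-wise posteriors and the constant term

A *node-wise posterior* is a Gaussian with mean $\bar\theta$ and independent coordinates, in which $W^{(l)}_{ij}$ has variance
$$v^{(l)}_{ij}=\exp\big(\gamma^{(l)}_i+\gamma'^{(l)}_j\big).$$
It has *range $R$*, for a positive integer $R$, if all scales $\gamma,\gamma'$ are integers in $[-R,R]$. Indexing weights by $e$, its KL divergence from the centered Gaussian with the same variances is
$$K(\mathbb Q)=\frac12\sum_e\frac{\bar\theta_e^2}{v_e}.$$

Fix $\lambda>0$. The PAC-Bayesian inequality (TSS, Eq. (1)) and a union bound give, with probability $1-\delta$, for all node-wise posteriors of range $R$,
$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{K(\mathbb Q)+\Xi+\ln(1/\delta)}{\lambda}+\frac{\lambda}{2m},\tag{3}$$
with the *constant term* $\Xi=2hd\ln(2R+1)$.

Suppose that the derivatives $H_e=\partial^2\mathcal L_{\mathcal S}/\partial\theta_e^2$ exist at $\bar\theta$ and are nonnegative. TSS choose the scales to attain
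$$\Phi_R(\bar\theta)=\min_{\text{range }R}\ \frac12\sum_e\Big(H_ev_e+\frac{\bar\theta_e^2}{\lambda v_e}\Big).\tag{4}$$
A row or column on which both $\bar\theta$ and $H$ vanish does not affect (4), and we give it the smallest scale, $-R$. We call any resulting minimizer a *selected posterior*. It satisfies $K(\mathbb Q)\le\lambda\Phi_R(\bar\theta)$. The infimum in (4) over all real scales is $\mathrm{NS}/\sqrt\lambda$, where $\mathrm{NS}$ is normalized sharpness.

This is the construction of TSS, Appendix D.4, with their factor $\eta$ absorbed into the scales and one grid used for both rows and columns. Our $\mathrm{NS}$ is half of their Eq. (215), computed with the exact Hessian diagonal. Their closed form (35) is never larger, so our lower bound also applies to it.

## 4. PAC-Bayes and the cost of choosing scales

The constant term in (3) diverges with $R$, whereas normalized sharpness optimizes over all real scales. We first remove this mismatch.

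**Proposition 4.1.** *There is an absolute constant $C$ with the following property. For residual or plain networks, any $\mathcal D$, and any fixed $\lambda>0$, with probability at least $1-\delta$, inequality (3) holds simultaneously for all means and all real scales, with*
$$\Xi=Chd^2\ln(hd).$$

No bound on the weights, scales, or Hessian is needed. Rescaling a hidden unit together with its noise leaves every term unchanged.

For plain networks and moderate ranges, most of the node count can be removed.

**Proposition 4.2.** *For plain networks, any $\mathcal D$, and any fixed $\lambda>0$, with probability at least $1-\delta$, inequality (3) holds for all node-wise posteriors of range $R$, with*
$$\Xi=2h\ln(2R+1)+(d-1)(4R+1)\ln(h+1).$$

The reason is that each hidden layer can be sorted by its scales, after which only a histogram must be specified. This argument fails for (2), because skip connections force all blocks to use the same ordering of the coordinates of $z$.

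## 5. Memorization in noise scales

This section outlines how the scales of a residual network can store data.

**Storing.** Let $\beta$ be large. Consider a weight with mean $\beta^{-2n}$ and with $\lambda H_e$ of moderate size. Minimizing (4) gives it a standard deviation of roughly $\beta^{-n}$. The noise overwhelms the mean, so the weight contributes almost nothing to $K$. Nevertheless, the magnitude of a single draw reveals the integer $n$. Each block has its own column scales, so a network can hold on the order of $hd$ such integers.

**Decoding.** To obtain labels, the network must read the base-$k$ digits of $n$. It copies the draw into $k$ coordinates and subtracts $k$ widely separated thresholds. The ReLU after the addition performs all $k$ comparisons at once. Seven blocks remove the leading digit, and every comparison tolerates constant-factor errors in the weights. The number of readable bits per integer is therefore limited by $\ln R$ through the range and by $d\ln k$ through the depth. Only $O(dk)$ weights need a large signal-to-noise ratio.

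**Fitting the mean network.** The mean network sees the exponent $2n$, while the stochastic network sees $n$. We use only odd digits below $k/2$. Doubling then produces no carries, and one decoding table gives the same label for both exponents. Appendix B contains a running example.

## 6. Optimality of the constant term

The construction gives the following lower bound.

**Proposition 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $h\ge C$, let $d$ be even with $40\le d\le h$, let $R\ge C\ln h$, and let $k$ be a power of two with $8\le k\le h/16$. Put*
$$\Xi_0=hd\min\{\ln(R/\ln h),\ d\ln k\}.$$
*For each sample size $m$ below and every $\lambda>0$, there is a distribution $\mathcal D$ such that, with probability at least $0.9$ over $\mathcal S$, some residual network $\bar\theta$ has a well-defined, nonnegative Hessian diagonal, satisfies*
$$\lambda\Phi_R(\bar\theta)\le Cdk^2\ln(dk),\tag{5}$$
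*and has the stated property for every selected posterior $\mathbb Q$.*

*(a) For some $m\ge c\,\Xi_0$ that does not depend on $\lambda$,*
$$\mathcal L_{\mathcal S}(\bar\theta)=0,\qquad\mathcal L_{\mathcal S}(\mathbb Q)\le0.03,\qquad\mathcal L_{\mathcal D}(\mathbb Q)\ge0.95.$$

*(b) For every $m\ge\Xi_0$,*
$$\mathcal L_{\mathcal D}(\mathbb Q)-\mathcal L_{\mathcal S}(\mathbb Q)\ge c\sqrt{\Xi_0/m}.$$

In (a), the noise raises the training loss by at most $0.03$. The failure to generalize is therefore not hidden in the error of the second-order approximation. With $k=8$, the KL divergence is $O(d\ln d)$ at every width, yet $\Omega(hd)$ labels are memorized once $R\ge C\ln h$.

We now allow an improved bound to spend an arbitrary constant $A\ge1$ on its other terms. Call $\Xi$ *admissible* if, for every $m$, $\lambda$, and $\mathcal D$, with probability at least $1/2$,
$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+A\Big(\Phi_R(\bar\theta)+\frac\lambda m\Big)+\frac\Xi\lambda\tag{6}$$
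for every $\bar\theta$ at which (4) is defined and every selected posterior.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for every $A\ge1$, every $h\ge h_0(A)$, every even $d$ with $40\le d\le h$, and every $R\ge\ln^2h$, the infimum $\Xi^*$ of the admissible constant terms for residual networks satisfies*
$$\frac cA\,hd\min\{\ln R,\ d\ln h\}\ \le\ \Xi^*\ \le\ C\,hd\min\{\ln R,\ d\ln h\}.$$

## 7. Comparison with other generalization bounds

Under the assumptions of Theorem 6.1, the union bound of TSS is optimal up to a constant for $\ln^2h\le R\le h^d$. This includes its factor $\ln R$, which is an iterated logarithm of the range of the variances. Their explicit term also depends on bounds for the weights and for $\lambda H_e$. Both are at most $\exp(R)$ in our example, so that term is $O(hd\ln R)$ there at any fixed grid accuracy.

For larger ranges, Proposition 4.1 is optimal. TSS contrast their $hd$ with the factor $d^2h\ln(dh)$ in the margin bound of Neyshabur et al. (2018). For residual networks, the linear dependence on depth requires a restricted range: a constant term valid for every $R$ must have order $hd^2\ln h$. The examples that force this order have doubly exponentially large weights. They limit exactly invariant theorems, while the branch $hd\ln R$ is the relevant one at machine precision.

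## 8. Conclusion

We determined the order of the constant term in the normalized sharpness bound for wide residual networks with $40\le d\le h$ and $R\ge\ln^2h$. The term measures real capacity, since noise scales chosen from the Hessian can carry labels that the KL divergence does not count. A smaller term requires further assumptions on the architecture, the data, or the training algorithm. Our lower bound uses the ReLU after each addition and an input as wide as the network. The corresponding question for pre-activation blocks or low-dimensional inputs is not settled here.

## A. Notation

| Symbol | Meaning |
|---|---|
| $h,\ d,\ L=d/2$ | width, number of matrices, number of blocks |
| $R$ | range of the logarithmic scales |
| $v_e,\ H_e$ | variance and Hessian diagonal of weight $e$ |
| $k,\ B$ | radix and number of digits of a stored integer |
| $N$ | number of inputs whose labels can be stored |
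| $a\approx_\Gamma b$ | $b/\Gamma\le a\le\Gamma b$ |
| $c,\ C$ | positive absolute constants, which may change between lines |

## B. Running example

Take $k=8$ and $n=25$, whose digits are $(3,1)$. Ignoring constant factors, the stochastic network loads $s=\beta^{-25}$ and runs instructions (I1)–(I7) of Sec. C.3.2 with $p=8$.

After (I2), the coordinates $r_3,\dots,r_7$ survive, and (I3) gives $u=\beta^{-28}$. After (I4) and (I5), the coordinates $r_0,\dots,r_3$ survive. Then (I6) gives $s=\beta^{24}\beta^{-25}=\beta^{-1}$, exposing the last digit, $1$.

The mean network starts from $\beta^{-50}$, with digits $(6,2)$, and ends at $\beta^{-2}$. The decoding table assigns the same label to $1$ and $2$.

## C. Proofs

### C.1. Proposition 4.1

For a fixed array $V$ of the same shape as $\theta$, define
$$Z(V)=\sup_{\gamma,\gamma'}\big[\mathcal L_{\mathcal D}(V\odot\sqrt v)-\mathcal L_{\mathcal S}(V\odot\sqrt v)\big].$$
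By continuity, the supremum may be taken over rational scales.

We first bound $\mathbb E_{\mathcal S}Z(V)$. Fix $t\in[0,1]$ and consider the events "loss $>t$", indexed by the $2hd$ variables $\exp(\gamma/2),\exp(\gamma'/2)$. We use Warren's bound in the form of Goldberg & Jerrum (1995): $s\ge r$ polynomials of degree at most $D$ in $r$ variables take at most $(8\mathrm eDs/r)^r$ sign vectors in $\{-,0,+\}^s$.

Take $M\ge2d$ examples. Once the signs in all earlier ReLU layers are fixed, the $Mh$ inputs to the next ReLU layer are polynomials of degree at most $2d$. They take at most $(8\mathrm eM)^{2hd}$ sign vectors. There are at most $d$ such layers. Because sublevel sets are intervals, the events are then determined by the signs of at most $2M$ further polynomials.

Shattering therefore requires $2^M\le(8\mathrm eM)^{2hd(d+1)}$. Hence the VC dimension is at most some $D_0=O(hd^2\ln(hd))$.

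For a class of VC dimension at most $D_0$, the expected uniform deviation is at most $C\sqrt{D_0/m}$ (Vershynin, 2018, Theorem 8.3.23). Integrating over $t$ gives $\mathbb E_{\mathcal S}Z(V)\le C\sqrt{D_0/m}$ for every $V$. Changing one example changes $Z(V)$ by at most $1/m$, so the bounded-differences inequality gives
$$\mathbb E_{\mathcal S}\exp(\lambda Z(V))\le\exp\Big(C\lambda\sqrt{D_0/m}+\frac{\lambda^2}{8m}\Big).$$

Average over $V\sim\mathcal N(0,I)$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability $1-\delta$, for every $\mu$,
$$\mathbb E_{V\sim\mathcal N(\mu,I)}Z(V)\le\frac{\|\mu\|^2/2+\ln(1/\delta)}\lambda+\frac\lambda{8m}+C\sqrt{\frac{D_0}m}.$$
Given $\mathbb Q$, take $\mu_e=\bar\theta_e/\sqrt{v_e}$. The left side is at least $\mathcal L_{\mathcal D}(\mathbb Q)-\mathcal L_{\mathcal S}(\mathbb Q)$, and $\|\mu\|^2/2=K(\mathbb Q)$. Finally, $C\sqrt{D_0/m}\le3\lambda/(8m)+C^2D_0/\lambda$. ∎

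### C.2. Proposition 4.2

Write $\theta=V\odot\sqrt v$, where $V\sim\mathcal N(\mu,I)$ and $\|\mu\|^2/2=K(\mathbb Q)$. For fixed $V$, positive homogeneity implies that the function depends on the two scales of a hidden unit only through their sum $\gamma_i^{(l)}+\gamma_i'^{(l+1)}$. This sum takes $4R+1$ values.

Permute each hidden layer so that these sums are sorted. This permutes $\mu$, and preserves both $K$ and the distribution of the function. A sorted layer is determined by its histogram, which has at most $(h+1)^{4R+1}$ values. The input and output scales have $(2R+1)^{2h}$ values.

Apply the PAC-Bayesian inequality with prior $\mathcal N(0,I)$ on $V$ to each resulting configuration, and take a union bound. ∎

### C.3. Proposition 6.1

#### C.3.1. Parameters

Let $C_0\ge1$ be the absolute constant specified below, and put
$$X=\min\big\{(R/(C_0\ln h))^{1/2},\ k^{\lfloor L/20\rfloor}\big\}.$$
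If the constant in the hypothesis on $R$ is large enough, then $X\ge8$ and $c\,\Xi_0\le hd\ln X\le\Xi_0$.

If $k>X$, replace $k$ by the largest power of two not exceeding $X$, keeping $X$ and $\Xi_0$ unchanged. This only strengthens (5). Set $B=\lfloor\ln X/\ln k\rfloor$, which equals $1$ if $k$ was replaced. Then $1\le B\le L/20$ and $\sqrt X\le k^B\le X$. Define
$$\kappa=48\ln(10^4Lk),\qquad\Gamma_0=50(h+\kappa),\qquad\beta=(2^{7B+10}\Gamma_0)^2,$$
$$P=\beta^{k^B+1},\qquad T=P^{70B}.$$
We have $\ln T=O(Bk^B(B+\ln h))$ and $B^2\le k^B$. We can therefore fix $C_0$ so that
$$17\ln T\le C_0k^{2B}\ln h\le R.\tag{7}$$
The number of stored labels is
$$N=\lfloor h/4\rfloor\,\lfloor L/20\rfloor\,B\log_2(k/4).$$
It satisfies $c\,\Xi_0\le N\le\Xi_0$ and $N\ge chL$.

#### C.3.2. The network

Name distinct coordinates of $z$ as follows:

- addresses $a_1,\dots,a_{\lfloor h/4\rfloor}$ and gates $g_1,\dots,g_L$;
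- $r_j,t_j^+,t_j^-$ for $0\le j<k$;
- $s,u,\mathsf{one},\mathsf{out},\mathsf{aux}$.

There are at most $3h/4+3k+5\le h$ of them.

Each block is specified by vectors $w,q\in\mathbb R^h$. The first row of its first matrix is $Tw$, and the first column of its second matrix is $q/T$. We call the entries in this row and column *active*. All other entries have mean zero and are called *idle*. The mean block computes
$$z\mapsto\mathrm{ReLU}\big(z+q\,\mathrm{ReLU}(\langle w,z\rangle)\big).$$

We describe blocks by instructions. If an instruction has a sum over sources, its coefficients go into $w$, and $q$ is $1$ at the destination. Otherwise, $w$ is $1$ at the source, and the signed coefficients go into $q$. In addition, the vector $w$ of block $l$ has entry $-P^3$ at $g_l$, and an entry in $[2,4k+4]$ at $\mathsf{aux}$, chosen in Sec. C.3.4.

For $\nu\le\lfloor L/20\rfloor$ and $\iota\le\lfloor h/4\rfloor$, let $n(\nu,\iota)$ be an integer with $B$ base-$k$ digits, all odd and below $k/2$. The network starts with ten copies, for each $\nu$, of the *load*
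$$s\mathrel{+}=\sum_\iota\beta^{-2n(\nu,\iota)}a_\iota.$$
For each place value $p=k^{B-1},\dots,k,1$, in that order, it then has the following eight blocks, where $j$ ranges over $0,\dots,k-1$.

| | Instruction |
|---|---|
| (I0) | $t_j^\pm\mathrel{-}=\beta^{jp-1/2}\,s$ |
| (I1) | $r_j\mathrel{+}=s$ |
| (I2) | $r_j\mathrel{-}=\beta^{1/2-(j+1)p}\,\mathsf{one}$ |
| (I3) | $u\mathrel{+}=\sum_j\beta^{-j}r_j$ |
| (I4) | $r_j\mathrel{+}=s$ |
| (I5) | $r_j\mathrel{-}=\beta^{j-1/2}\,u$ |
| (I6) | $s\mathrel{+}=\sum_j\beta^{jp}r_j$ |
| (I7) | $r_j,u\mathrel{-}=\beta\,\mathsf{one}$ |

Next comes the output block
$$\mathsf{out}\mathrel{+}=\sum_j\beta^{j+1}(t_j^+-t_j^-).$$
This uses at most $L/2+8B+1\le L$ blocks. Pad the network with copies of (I7).

We call the entries $\beta^{-2n(\nu,\iota)}$ *memory weights*, and all other nonzero entries of $w,q$ *control weights*. Each block has at most $5k$ control weights, and its vectors $w,q$ have disjoint supports. Apart from the gate weights, all nonzero entries of $w,q$ have magnitude in $[1/P,P]$.

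For $1\le b\le\log_2(k/4)$ and odd $i<k/2$, let $\chi_b(i)=\chi_b(2i)\in\{\pm1\}$ encode bit $b$ of $(i-1)/2$. Set $\chi_b=+1$ on the remaining digits.

A *query* $(\nu,\iota,p,b)$ is the following input in $\{0,1\}^h$.

- The coordinates $\mathsf{one}$, $a_\iota$, and $t_j^{\chi_b(j)}$ for all $j$ equal $1$.
- The gate is $0$ for the ten loads of $\nu$, for (I1)–(I7) at every place above $p$, for (I0) at $p$, and for the output block. These blocks are *enabled*, and there are at most $12B$ of them.
- All other gates equal $1$, and all remaining coordinates equal $0$.

Its *stored label* is $\chi_b(i)$, where $i$ is the digit of $n(\nu,\iota)$ at place $p$. There are $N$ queries, and a suitable choice of the integers gives them any prescribed stored labels.

#### C.3.3. Decoding with inaccurate weights

**Lemma C.1.** *Multiply each control weight by a factor in $[1/2,2]$, replace each memory weight by a number of magnitude at most $2P$, and leave all zero weights at zero. On a query $(\nu,\iota,p,b)$, suppose that the loads produce $s\approx_{\Gamma_0}\beta^{-n}$ for an integer $0\le n<k^B$. Let $i_*$ be its digit at place $p$. Then all coordinates stay at most $P$. At the end, $\mathsf{out}\ge3$ if $\chi_b(i_*)=+1$, and $\mathsf{out}=0$ otherwise.*

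*Proof.* While the coordinates are at most $P$, a disabled block has $\langle w,z\rangle\le2hP^2-P^3/2<0$ and does nothing. In an enabled block, the gate and $\mathsf{aux}$ contribute zero. Each product of two control weights is within a factor $4$ of its nominal value.

Consider (I1)–(I7) at a place $p'$. Suppose that $r=0$, $u=0$, and $s=s_0\approx_\Gamma\beta^{-n'}$, where $0\le n'<kp'$ and $1\le\Gamma\le\sqrt\beta/1024$. Let $i=\lfloor n'/p'\rfloor$.

1. After (I1), $r_j\approx_4s_0$ for all $j$.
2. For $j\ge i$, we have $(j+1)p'\ge n'+1$, so (I2) subtracts at most $4\beta^{-n'-1/2}\le s_0/8$. For $j<i$, it subtracts at least $\beta^{-n'+1/2}/4\ge4s_0$. Thus $r_j\in[s_0/8,4s_0]$ for $j\ge i$, and $r_j=0$ otherwise.
3. Summing a geometric series, (I3) gives $u\approx_{32}s_0\beta^{-i}$.
4. After (I4), $r_j\in[s_0/4,8s_0]$ for all $j$.
5. The amount subtracted by (I5) is within a factor $128$ of $s_0\beta^{j-i-1/2}$. Thus $r_j\approx_8s_0$ for $j\le i$, and $r_j=0$ otherwise.
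6. After (I6), $s\approx_{128}s_0\beta^{ip'}$.
7. Since $s_0\le\Gamma$, (I7) resets $r$ and $u$ to zero.

The round replaces $n'$ by $n'\bmod p'$ and multiplies $\Gamma$ by at most $2^7$. Because $2^{7B}\Gamma_0=\sqrt\beta/1024$, the assumption on $\Gamma$ holds throughout.

At (I0), we have $s\approx_\Gamma\beta^{-n'}$ with $\lfloor n'/p\rfloor=i_*$. The amount subtracted is at most $1/2$ for $j\le i_*$ and at least $1$ for $j>i_*$.

In the output block, the term $j=i_*$ therefore has sign $\chi_b(i_*)$ and magnitude at least $\beta^{i_*+1}/4$. The other terms total at most $4\beta^{i_*}$ in magnitude. This proves the claim about $\mathsf{out}$. All values above are at most $8\beta^k\le P$. ∎

At $\bar\theta$, the loads give $s=10\beta^{-2n(\nu,\iota)}$. Doubling the integer doubles each digit without carries. Since $\chi_b(2i)=\chi_b(i)$ for the digits in use, the mean network returns every stored label.

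#### C.3.4. The examples and the Hessian

Fix a smooth nonincreasing $\phi:\mathbb R\to[0,1]$ with $\phi(t)+\phi(-t)=1$ and $\phi(t)=0$ for $t\ge1$. A query with label $\pm1$ has loss $\phi(\pm(\mathsf{out}-3/2))$. At $\bar\theta$ we have $|\mathsf{out}-3/2|\ge3/2$. By continuity, the loss of either label is constant near $\bar\theta$, so queries contribute nothing to the Hessian.

All curvature comes from $L$ *calibration examples*, one for each block. For block $l$ with vectors $w,q$, define the input by
$$x_j=\begin{cases}1&\text{at }\mathsf{aux}\text{ and at memory weights},\\1/|w_j|&\text{at the other nonzero entries of }w,\\P^2&\text{elsewhere.}\end{cases}$$
The terms of $\langle w,x\rangle$ other than $\mathsf{aux}$ sum to a number in $[-2k-1,2k+1]$. Choose $w_{\mathsf{aux}}\in[2,4k+4]$ so that $\langle w,x\rangle=\alpha:=2k+3$.

Let $\bar y_i=1/q_i$ on the support of $q$, and $\bar y_i=1$ elsewhere. Put $y=\kappa\sqrt{100L/\lambda}\;\bar y$. The loss of the example is
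$$\psi_0\big(\langle y,f_\theta(x)-x-\alpha q\rangle\big),$$
where $\psi_0:\mathbb R\to[0,1]$ is smooth, even, nondecreasing on $[0,\infty)$, and equal to $t^2/2$ near zero. The example does not depend on the stored integers.

Both $x$ and $x+\alpha q$ have all coordinates in $(0,2P^2]$. Every other block sees its gate at $P^2$, so its $\langle w,z\rangle$ is at most $2hP^3-P^5<0$. Hence $f_{\bar\theta}(x)=x+\alpha q$, and the loss is zero.

A small change of one idle weight, or of one weight in another block, leaves this output unchanged. The output is locally affine in each active weight of block $l$.

Give each calibration example probability $\pi=1/(100L)$. Suppose that all their empirical frequencies satisfy
$$\hat\pi_l\in[\pi/2,2\pi].\tag{8}$$
Put $\kappa_l=\kappa\sqrt{\hat\pi_l/\pi}\in[\kappa/2,2\kappa]$. Then $H_e=0$ for idle weights, and for the active weights of block $l$,
$$\sqrt{\lambda H_e}=\begin{cases}\kappa_l\,|\mathrm{supp}\,q|\,x_j/T&\text{at the entry }Tw_j,\\\kappa_l\,\alpha\,T|\bar y_i|&\text{at the entry }q_i/T.\end{cases}\tag{9}$$

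#### C.3.5. The selected posterior

For a nonzero weight, define $\omega_e=|\bar\theta_e|\sqrt{\lambda H_e}$ and $v_e^*=\bar\theta_e^2/\omega_e$. By (9):

- control weights have $\omega_e\ge\kappa/2$;
- memory weights have $\omega_e=\kappa_l\beta^{-2n(\nu,\iota)}$;
- the sum of $\omega_e$ over a block is $O(\kappa k^2)$.

After multiplication by $2\lambda$, the contribution of a nonzero weight to (4) is
$$\lambda H_ev_e+\bar\theta_e^2/v_e=2\omega_e\cosh\big(\ln(v_e/v_e^*)\big).\tag{10}$$
All numbers in (9), and the magnitudes of all nonzero weights, lie in $[T^{-2},T^2]$.

Consider the following feasible scales. Give each active row or column the scale $0$. Use the scales on the other side to make $\ln v_e$ a nearest integer to $\ln v_e^*$ for nonzero weights, and $-R$ for active zero weights. This is possible by (7).

Each term (10) then takes its least possible value over integers, which is at most $2.26\,\omega_e$. The active zero weights together cost at most
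$$h^2T^4\exp(-R)\le T^{-12}\le\min_e\omega_e.$$

Now compare any minimizer with these scales. Each of its terms (10) is at most $3.26\,\omega_e$, and its active zero weights together cost at most $T^{-12}$. Since $2\cosh(\ln3)>3.26$, every selected posterior satisfies
$$v_e\approx_3v_e^*\ \text{ for nonzero weights},\qquad v_e\le T^{-8}\ \text{ for active zero weights}.\tag{11}$$
Also, $2\lambda\Phi_R\le4\sum_e\omega_e=O(L\kappa k^2)$. This proves (5).

The idle rows and columns have scale $-R$. An idle entry of a first matrix thus has variance at most $1$. An idle entry of a second matrix has variance at most that of the active entry in its row, which is at most $(P/T)^2$ by (11).

**Lemma C.2.** *Under (8), every selected posterior has expected loss at most $0.01$ on each query paired with its stored label.*

*Proof.* Fix the query, and write $\theta_e=\bar\theta_e+\sqrt{v_e}\,\xi_e$ with independent standard Gaussians $\xi_e$. Consider three events.

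- Every $|\xi_e|$ is at most $h$. This fails with probability at most $2h^3\exp(-h^2/2)$.
- Every control weight has relative error at most $1/2$. By (11), its relative variance is at most $6/\kappa$. This event fails with probability at most $10Lk\exp(-\kappa/48)=0.001$.
- At least one of the ten copies of the queried memory weight has $\xi_e\ge0.1$. This fails with probability at most $0.54^{10}<0.003$.

All three hold with probability at least $0.99$. Assume that they do, and divide out the factors $T$ and $1/T$ in the active rows and columns.

Let $\theta^\circ$ be the sampled network with every weight of mean zero reset to zero. Write $n=n(\nu,\iota)$. By (11), each copy of the queried memory weight has standard deviation in $[\beta^{-n}/\sqrt{6\kappa},\ \beta^{-n}]$. Its mean is positive and at most $\beta^{-n}$. Negative draws are removed by the hidden ReLU. The loads of $\theta^\circ$ therefore give
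$$\frac{\beta^{-n}}{20\sqrt{6\kappa}}\le s\le20(1+h)\beta^{-n},$$
so $s\approx_{\Gamma_0}\beta^{-n}$. All memory weights have magnitude at most $1+h$. Thus Lemma C.1 applies to $\theta^\circ$.

It remains to restore the weights of mean zero. Let $\varepsilon_l$ be the maximum-norm distance between the states of $\theta$ and $\theta^\circ$ after block $l$. Assume inductively that $\varepsilon_{l-1}\le1/4$.

The idle units change each coordinate by at most $2h^4P^2/T\le P^7/T$. In a disabled block, the active unit has pre-activation at most $4hP^2-P^3/4<0$ in both networks. Hence
$$\varepsilon_l\le\varepsilon_{l-1}+P^7/T.$$

In an enabled block, the restored entries of $w,q$ have magnitude at most $1/T$. The two pre-activations differ by at most $2hP^3\varepsilon_{l-1}+2hP/T$. The pre-activation in $\theta^\circ$ has magnitude at most $2hP^4$, and $\|q\|_\infty\le2P$. Since ReLU is 1-Lipschitz,
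$$\varepsilon_l\le P^5\varepsilon_{l-1}+P^8/T.$$

At most $12B$ blocks are enabled. Therefore $\varepsilon_l\le LP^{60B+8}/T\le1/4$, which closes the induction.

The sampled network has $\mathsf{out}\ge11/4$ for stored label $+1$, and $\mathsf{out}\le1/4$ for stored label $-1$. Its loss is zero in both cases. ∎

#### C.3.6. The generalization gap

The distribution $\mathcal D$ draws each calibration example with probability $\pi$, and a uniformly random query with the remaining probability $0.99$. If $m\ge N/100$, a Chernoff bound shows that (8) fails with probability at most
$$2L\exp(-m\pi/8)\le h\exp(-ch)\le0.01.$$

**Part (a).** Take $m=\lceil N/100\rceil$, and give every query the label $+1$. Store $+1$ on the queries that occur in $\mathcal S$, and $-1$ on the others. Then $\mathcal L_{\mathcal S}(\bar\theta)=0$.

Calibration examples have total empirical mass at most $0.02$, so Lemma C.2 gives $\mathcal L_{\mathcal S}(\mathbb Q)\le0.03$. At least a fraction $0.98$ of the queries are unseen. Each has expected loss at least $0.99$, because the losses of the two labels sum to one. Hence $\mathcal L_{\mathcal D}(\mathbb Q)\ge0.99\cdot0.98\cdot0.99>0.95$.

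**Part (b).** Here $m\ge N$. Give each sampled query an independent uniform label. Let $\Delta_x$ be the sum of the labels observed at query $x$, and store its sign, breaking ties arbitrarily.

Subtract $1/2$ from every loss. Queries then contribute zero to the population loss, and Lemma C.2 gives
$$\mathcal L_{\mathcal D}(\mathbb Q)-\mathcal L_{\mathcal S}(\mathbb Q)\ge\frac{0.49}m\sum_x|\Delta_x|-\frac12\sum_l|\hat\pi_l-\pi|.\tag{12}$$

Put $\rho=0.99\,m/N$. Then $\mathbb E\Delta_x^2=\rho$ and $\mathbb E\Delta_x^4\le\rho+3\rho^2$. Hölder's inequality gives
$$\mathbb E|\Delta_x|\ge\frac{\rho}{\sqrt{1+3\rho}}\ge0.4\sqrt{m/N}.$$
Changing one example changes $\sum_x|\Delta_x|$ by at most $2$, so its variance is at most $m$. With probability at least $0.99$, it is therefore at least $0.4\sqrt{mN}-10\sqrt m$.

Also, $\mathbb E\sum_l|\hat\pi_l-\pi|\le0.1\sqrt{L/m}$. With probability at least $0.99$, this sum is at most $10\sqrt{L/m}$.

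Since $N\ge chL$ and $h$ is large, the right side of (12) is at least $0.1\sqrt{N/m}\ge c\sqrt{\Xi_0/m}$ on these events. ∎

### C.4. Theorem 6.1

For the upper bound, use (3) or Proposition 4.1, whichever has the smaller constant term, with $\delta=1/2$. Both imply (6), since $K(\mathbb Q)\le\lambda\Phi_R(\bar\theta)$. Note that $\ln(hd)\le2\ln h$.

For the lower bound, let $k$ be the largest power of two not exceeding $h^{1/4}$. For large $h$, Proposition 6.1 applies. Since $R\ge\ln^2h$ implies $\ln(R/\ln h)\ge\frac12\ln R$,
$$\Xi_0\ge c\,hd\min\{\ln R,\ d\ln h\}.$$

Let $\Xi$ be admissible. Take $m$ from part (a), set $\lambda=m/(4A)$, and use the corresponding distribution. The events in (6) and in Proposition 6.1 have probabilities at least $1/2$ and $0.9$, so they intersect. On their intersection,
$$0.92\le A\Phi_R(\bar\theta)+\frac14+\frac\Xi\lambda.$$
By (5),
$$\Xi\ge0.67\lambda-A\lambda\Phi_R(\bar\theta)\ge\frac{c\,\Xi_0}A-CAd\sqrt h\ln h.$$
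For $h\ge h_0(A)$, the last term is at most half of the preceding one. ∎
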